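# SHARP LARGE DEVIATIONS FOR MINIMUM CONTRAST ESTIMATORS WITH NON-DEGENERATE COMPETING OPTIMA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jensen and Wood (1998) showed that a global minimum contrast estimator leaves a fixed neighbourhood of the true parameter with exponentially small probability. We replace this bound by an asymptotic equivalence, in any dimension $p$ and without convexity, under additional regularity conditions. Suppose that the population contrast, optimally tilted towards a point $b$, has exactly $k$ global optima besides $b$. Suppose also that these $k+1$ optima are non-degenerate, that the tilting multipliers are positive, and that moment, coercivity and non-lattice conditions hold. Then near $b$, down to scale $1/n$, the estimator behaves as if it had density $c(b)n^{(p-k)/2}e^{-nI(b)}$, with explicit $c$ and $I$. This determines tail probabilities whose dominating points are of this kind. For $k\ge1$ the usual saddlepoint approximation is too large by an exponential factor. Every $k$ occurs. Under stronger smoothness and moment conditions, regularity is generic among suitably attainable points when the contrast is perturbed by a penalty.

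*Key words and phrases:* Exponential tilting, local limit theorem, M-estimator, multiple roots, saddlepoint approximation.

## 1. Introduction

Let $X_1,\dots,X_n$ be IID with law $P$, and let $\beta$ range over $\Omega\subseteq\mathbb R^p$. A minimum contrast estimator $\hat\beta$ is a global minimiser of $-\sum_i h(X_i,\beta)$. It is convenient to change sign and speak of maxima. We do not assume concavity, so the estimating equation may have many roots.

The main theorem of Jensen and Wood (1998, Theorem 2.1) states that, under their conditions (A1)–(A6), the probability that $|\hat\beta-\beta_0|>\gamma$ or that $\hat\beta$ is ill-defined is at most $\alpha e^{-\rho n}$. Here $\beta_0$ is the true value, and $\alpha,\rho>0$ are unspecified. Two questions remain.

(a) What is $P(|\hat\beta-\beta_0|>\gamma)$, up to a factor $1+o(1)$?

(b) How is $\hat\beta$ distributed at a fixed distance from $\beta_0$, where a root of the estimating equation need not be the global maximiser?

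Upper bounds relevant to (a) are given by Sieders and Dzhaparidze (1987), Golubev and Spokoiny (2009) and Zekhnini, Escande and Iutzeler (2026). Logarithmic asymptotics are studied by Kester and Kallenberg (1986), Joutard (2004) and Arcones (2006).

Approximations with small relative error come from the tilting method of Field (1982); see Skovgaard (1985, 1990), Jensen and Wood (1998), Almudevar, Field and Robinson (2000), and Robinson, Ronchetti and Young (2003). That method approximates the intensity of roots. It describes $\hat\beta$ when the root is unique, or near $\beta_0$ up to an exponentially small additive error. Farther out, the intensity can be exponentially larger than the probability of interest.

The reason is that, for $b$ to be the global maximiser, it must also beat every other peak of the contrast. The cheapest way to arrange this may leave $b$ tied with several other points, which we call its *rivals*. We show that, under regularity and non-lattice conditions, each rival changes the tilt, costs a factor $n^{-1/2}$, and contributes to a Gaussian determinant. This answers (b) at such points (Theorem 2.2), and (a) when the dominating points are of this kind (Theorem 2.3). To our knowledge these results are new when rivals are present in a general model. No density is assumed for the observations.

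Several ideas are borrowed. Tilting followed by a local limit theorem goes back to Bahadur and Rao (1960). The optimal tilt is an information projection in the sense of Csiszár (1975). Following finitely many moving active constraints is standard in semi-infinite programming (Hettich and Kortanek (1993)). The closest analogue we know is due to Chakrabarty and Samorodnitsky (2018): for high minima of smooth Gaussian processes, the number of atoms of an optimal measure determines the polynomial prefactor. Our preliminary Theorem 2.1 is of the same type as the results of Arcones (2006). We prove it in the form needed here.

Section 2 states the main results and Section 3 proves them. Section 4 gives two applications. Section 5 studies how restrictive regularity is, and Section 6 compares our formula with Field's.

## 2. Main results

### 2.1 Framework and notation

The set $\Omega$ is open or closed, and $\beta_0\in\Omega$. Subtracting a function of $x$, we arrange that $h(x,\beta_0)=0$. Bars denote sample means, and $\bar H(\beta)=n^{-1}\sum_i h(X_i,\beta)$. The gradient and Hessian of $h(x,\cdot)$ are $d_1$ and $d_2$.

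Let $\mathcal M_n$ be the set of global maximisers of $\bar H$, and put
$$P_n^+(A)=P(\mathcal M_n\cap A\neq\emptyset),\qquad P_n^-(A)=P(\mathcal M_n\text{ is a single point, lying in }A).$$
However ties are broken, $P(\hat\beta\in A)$ lies between these two numbers.

We write $E$ for expectation under $P$ and $Q[\cdot]$ for expectation under another law $Q$. The relative entropy of $Q$ with respect to $P$ is $\mathrm{KL}(Q)$, and $F_Q(\beta)=Q[h(X,\beta)]$. A variable $R$ *has an exponential moment* if $Ee^{t|R|}<\infty$ for some $t>0$. Define
$$I(b)=\sup\Big\{-\log E\exp\sum_j\mu_j\{h(X,b)-h(X,t_j)\}\Big\},\tag{2.1}$$
where the supremum is over finite families of points $t_j\in\Omega$ and weights $\mu_j\ge0$. Put
$$J(\gamma)=\inf\{I(b):b\in\Omega,\ |b-\beta_0|\ge\gamma\}.$$

### 2.2 Assumptions

Conditions (B1) and (B2) are in force throughout. Condition (B3) is used only where stated.

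**(B1)** On each compact subset of $\Omega$, the Lipschitz constant of $h(X,\cdot)$ has an exponential moment.

**(B2)** For each $L>0$ there is a compact $K_L\subseteq\Omega$, containing $\beta_0$, such that $P(\sup_{\Omega\setminus K_L}\bar H\ge-L)\le e^{-nL}$ for all large $n$.

**(B3)** $F_P(\beta)<0$ for all $\beta\ne\beta_0$.

*Remark 2.1.* For closed $\Omega$ these follow from (A5), (A6) and (A4) of Jensen and Wood, respectively. Only (B2) needs an argument. The first part of (A6) says that, for some $\delta,\theta,\alpha,C>0$,
$$E\exp\Big\{\theta\sup_{\beta'\in\Omega,\,|\beta'-\beta|<\delta}h(X,\beta')\Big\}\le C(1+|\beta-\beta_0|)^{-\alpha}\qquad(\beta\in\Omega).$$
Let $\{t_i\}$ be a maximal $\delta$-separated subset of $\{\beta\in\Omega:|\beta-\beta_0|>r\}$. By Markov's inequality, the probability that $\bar H$ has supremum at least $-L$ on this set is at most $\sum_i\{Ce^{\theta L}(1+|t_i-\beta_0|)^{-\alpha}\}^n$. For large $r$, this is below $e^{-nL}$ for all large $n$.

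A point $b$ is *attainable* if it is the unique maximiser of $F_Q$ for some $Q$ with $\mathrm{KL}(Q)<\infty$. For maximum likelihood in an identifiable family with finite divergences, one can take $Q=P_b$.

We say that $h$ is *smooth* at an interior point of $\Omega$ if, on some ball about that point, $h(x,\cdot)$ is $C^2$ and the supremum of $\|d_2(X,\cdot)\|$ has an exponential moment.

Take distinct points $b=b_0,b_1,\dots,b_k$ at which $h$ is smooth, a vector $\zeta\in\mathbb R^p$, and multipliers $\lambda_1,\dots,\lambda_k>0$. Put
$$U=\big(d_1(X,b),\,h(X,b_1)-h(X,b),\dots,h(X,b_k)-h(X,b)\big),\qquad G=\big(d_1(X,b_1),\dots,d_1(X,b_k)\big),$$
$$T=\zeta^\top d_1(X,b)-\sum_{j=1}^k\lambda_j\{h(X,b_j)-h(X,b)\},\qquad \psi=Ee^T,\qquad dQ=\psi^{-1}e^T\,dP.\tag{2.2}$$

**Definition 2.1.** The point $b$ is *regular of order* $k\ge0$, with rivals $b_1,\dots,b_k$, if these objects can be chosen so that:

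- **(R1)** $Ee^{(1+\epsilon)T}<\infty$ for some $\epsilon>0$;
- **(R2)** the global maximisers of $F_Q$ are exactly $b_0,\dots,b_k$, and each $A_j=-\nabla^2F_Q(b_j)$ is positive definite;
- **(R3)** $V=\mathrm{Cov}_Q(U)$ is non-singular.

It is *non-lattice* if, in addition, $|Ee^{is^\top U}|<1$ for every $s\neq0$.

The choice is unique up to relabelling, by Proposition 3.2 below. At a regular point define
$$\Gamma=\mathrm{Cov}_Q(G)-\mathrm{Cov}_Q(G,U)V^{-1}\mathrm{Cov}_Q(U,G),\qquad B=\mathrm{diag}(\lambda_1A_1^{-1},\dots,\lambda_kA_k^{-1}),$$
$$c(b)=\frac{\det A_0}{(2\pi)^{(p+k)/2}\,\lambda_1\cdots\lambda_k\,\{\det V\,\det(\mathrm{Id}+\Gamma B)\}^{1/2}},\qquad f_n(b)=c(b)\,n^{(p-k)/2}e^{-nI(b)}.\tag{2.3}$$
Empty products and determinants equal one.

### 2.3 Main results

The first theorem identifies the exponent.

**Theorem 2.1.** *Assume (B1) and (B2).*

*(i) The level sets of $I$ are compact. For every $A$ closed in $\Omega$,*
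$$\limsup n^{-1}\log P(\mathcal M_n=\emptyset\ \text{ or }\ \mathcal M_n\cap A\ne\emptyset)\le-\inf_AI.$$

*(ii) If $b$ is attainable and $N$ is an open neighbourhood of $b$, then*
$$\liminf n^{-1}\log P(\emptyset\ne\mathcal M_n\subseteq N)\ge-I(b).$$

*(iii) Under (B3), $J(\gamma)>0$ for every $\gamma>0$.*

If every point is attainable, $J(\gamma)$ is therefore the exact exponent for all but countably many $\gamma$. For closed $\Omega$, parts (i) and (iii) give the deviation bound of Jensen and Wood without their (A1)–(A3). Those three conditions make $\bar H$ strictly concave on a fixed ball about $\beta_0$, outside an event of exponentially small probability, so their uniqueness assertion also follows.

The next two theorems are the main results.

**Theorem 2.2.** *Assume (B1) and (B2), and let $b$ be regular and non-lattice. Then all points near $b$ are regular of the same order, and $I(b)=-\log\psi$. For every cube $\mathcal C\subset\mathbb R^p$ and every sequence $b^{(n)}\to b$,*
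$$P_n^\pm\big(b^{(n)}+n^{-1}\mathcal C\big)=\{1+o(1)\}\int_{b^{(n)}+n^{-1}\mathcal C}f_n(\beta)\,d\beta .$$

Let $S_\gamma=\{\beta\in\Omega:|\beta-\beta_0|>\gamma\}$. Let $\mathcal D_\gamma$ be the set of *dominating points*, that is, the points $b$ with $|b-\beta_0|\ge\gamma$ and $I(b)=J(\gamma)$.

**Theorem 2.3.** *Assume (B1) and (B2). Suppose that $J(\gamma)<\infty$ and that every point of $\mathcal D_\gamma$ is regular and non-lattice. Then, for every sufficiently small open neighbourhood $N$ of $\mathcal D_\gamma$,*
$$P_n^\pm(S_\gamma)=\{1+o(1)\}\int_{N\cap S_\gamma}f_n(\beta)\,d\beta.\tag{2.4}$$
*Suppose further that $\mathcal D_\gamma=\{b\}$, that $b$ has order $k$, and that $I$ is $C^2$ near $b$.*

*(i) If $|b-\beta_0|=\gamma$, $\nabla I(b)\ne0$, and the Hessian $\Delta$ at $b$ of $I$ restricted to the sphere is positive definite, then*
$$P_n^\pm(S_\gamma)\sim\frac{(2\pi)^{(p-1)/2}c(b)}{|\nabla I(b)|\,(\det\Delta)^{1/2}}\;n^{-(k+1)/2}e^{-nJ(\gamma)}.$$

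*(ii) If $|b-\beta_0|>\gamma$ and $\nabla^2I(b)$ is positive definite, then*
$$P_n^\pm(S_\gamma)\sim\frac{(2\pi)^{p/2}c(b)}{\{\det\nabla^2I(b)\}^{1/2}}\;n^{-k/2}e^{-nJ(\gamma)}.$$

*Remark 2.2.* Suppose that (B3) holds, $h$ is smooth at $\beta_0$, $\nabla^2F_P(\beta_0)$ is negative definite, and $d_1(X,b)$ is non-lattice for all $b$ near $\beta_0$. Then $\beta_0$ is regular of order zero, with $T=0$. As $\gamma\to0$ we have $J(\gamma)\to0$, so $\mathcal D_\gamma$ shrinks to $\beta_0$. Thus (2.4) holds for all small $\gamma$. For larger $\gamma$, regularity is an additional hypothesis.

## 3. Proofs of theorems

We use three standard facts. Let $Y$ be a random vector with an exponential moment, and let $\Lambda^*$ be the Legendre transform of its cumulant generating function.

First, $\bar Y$ satisfies the large deviation principle with the convex rate function $\Lambda^*$, whose level sets are compact. This is Cramér's theorem; see Dembo and Zeitouni (1998).

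Second, the entropy inequality
$$Q[Z]\le\mathrm{KL}(Q)+\log Ee^Z\tag{3.1}$$
shows that $Y$ is $Q$-integrable and $\Lambda^*(Q[Y])\le\mathrm{KL}(Q)$ whenever $\mathrm{KL}(Q)<\infty$.

Third, Fenchel's duality theorem (Rockafellar (1970), Theorem 31.1) gives, with coordinatewise inequalities,
$$\min_{y\ge0}\Lambda^*(y)=\sup_{\mu\ge0}\{-\log Ee^{\mu^\top Y}\}.\tag{3.2}$$

Below, $C$ and $a$ denote positive constants that may change from line to line.

### 3.1 Some intermediate results

**Proposition 3.1.** *If $b$ maximises $F_Q$, then $I(b)\le\mathrm{KL}(Q)$. If $\beta\notin K_L$, then $I(\beta)\ge L$, and $F_Q(\beta)\le-L$ whenever $\mathrm{KL}(Q)<L$.*

**Proposition 3.2.** *At a regular point, $I(b)=-\log\psi=\mathrm{KL}(Q)$, and the objects in (2.2) are unique up to relabelling. The regular points of order $k$ form an open set. On this set $z=(\zeta,\lambda,b_1,\dots,b_k)$ is locally a $C^1$ function of $b$, $c$ is continuous, and $I$ is $C^1$ with $\nabla I=A_0\zeta$.*

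**Proposition 3.3.** *Let $(U_n,G_n)$ be centred vectors in $\mathbb R^d\times\mathbb R^m$ with bounded third moments, converging in law to $(U,G)$. Suppose that $V=\mathrm{Cov}(U)$ is non-singular, and define $\Gamma$ as in Subsection 2.2. Let $(\mathbf U_n,n^{1/2}\mathbf G_n)$ be the sum of $n$ independent copies of $(U_n,G_n)$.*

*(i) The probability that $\mathbf U_n$ lies in a given unit cube is $O(n^{-d/2})$, uniformly over cubes.*

*(ii) If $U$ is non-lattice, then $(2\pi n)^{d/2}(\det V)^{1/2}$ times the law of $(\mathbf U_n,\mathbf G_n)$ converges vaguely to the product of Lebesgue measure and $N(0,\Gamma)$.*

### 3.2 Proof of Proposition 3.1

For the first claim, apply (3.1) to the sum in (2.1), whose $Q$-mean is non-negative.

Now let $\beta\notin K_L$ and $Y=h(X,\beta)$. By (B2) and Cramér's lower bound, $\Lambda^*(y)\ge L$ for all $y>-L$. Then (3.2), with $t_1=\beta_0$ in (2.1), gives $I(\beta)\ge L$. The inequality $\Lambda^*(F_Q(\beta))\le\mathrm{KL}(Q)$ gives the last claim. □

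### 3.3 Proof of Proposition 3.2

Take $L>-\log\psi$. Choose disjoint closed balls about $b_0,\dots,b_k$ on which the smoothness condition holds, and a compact $K$ containing these balls and $K_L$. Let $R$ be the Lipschitz constant of $h(X,\cdot)$ on $K$ plus the supremum of $\|d_2(X,\cdot)\|$ over the balls.

Primes will refer to a configuration $(b',z')$ near $(b,z)$. We have
$$|T'-T|\le C|(b',z')-(b,z)|\,R.$$
By Hölder's inequality, (R1) persists nearby, and there is $t>0$ such that the variables $e^{T'+tR}$ have a common integrable majorant. This justifies the limits and differentiations below.

By (R2), $Q[U]=0$ and $Q[G]=0$. Hence $Q[T]=0$, and $I(b)\le\mathrm{KL}(Q)=-\log\psi$. For the reverse inequality, replace $\zeta^\top d_1(X,b)$ in $T$ by $s^{-1}\{h(X,b)-h(X,b-s\zeta)\}$, with $s>0$. The result is admissible in (2.1) and differs from $T$ by at most $CsR$. Let $s\to0$.

Suppose that $b$ maximises $F_{\tilde Q}$ and $\mathrm{KL}(\tilde Q)<\infty$. Then $\tilde Q[T]\ge0$, and
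$$\mathrm{KL}(\tilde Q)=\mathrm{KL}(\tilde Q\,\|\,Q)+\tilde Q[T]+I(b).$$
So $Q$ is the only such law with entropy $I(b)$. It determines the rivals by (R2), and then $(\zeta,\lambda)$ by (R3).

Consider the $C^1$ system
$$Q'[(U',G')]=0\tag{3.3}$$
in the unknown $z'$. A variation of $z$ changes $T$ to first order by $\theta^\top U+\eta^\top G$, where $\theta=(\delta\zeta,-\delta\lambda)$ and $\eta_j=-\lambda_j\,\delta b_j$. Since $Q[G]=0$ and $Q[d_2(X,b_j)]=-A_j$, the left side of (3.3) changes by
$$\{\mathrm{Cov}_Q((U,G))+\mathrm{diag}(0,B^{-1})\}\,(\theta,\eta).$$
This matrix is positive definite by (R2) and (R3). The implicit function theorem therefore gives a $C^1$ solution $z'=z(b')$.

As $b'\to b$, $F_{Q'}\to F_Q$ uniformly on $K$ and in $C^2$ on the balls. By (3.3), the points $b'_j$ are stationary points of $F_{Q'}$ with equal values. They are therefore its only maximisers on $K$, and are non-degenerate. Off $K$, Proposition 3.1 gives $F_{Q'}\le-L<F_{Q'}(\beta_0)$. Thus (R2) persists. So do (R3) and the positivity of $\lambda$, and $c$ is continuous.

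Finally, $\partial\log\psi/\partial z=0$ by (3.3), while $\partial\log\psi/\partial b=-A_0\zeta$. Hence $\nabla I=A_0\zeta$. □

### 3.4 Proof of Proposition 3.3

We adapt the Fourier proof of the local limit theorem of Stone (1965), as presented by Breiman (1968). Let $\chi_n$ be the characteristic function of $(U_n,G_n)$. If $g$ is continuous and integrable and $\hat g$ has compact support, then
$$E\{g(\mathbf U_n-y)e^{i\tau^\top\mathbf G_n}\}=(2\pi)^{-d}\int\hat g(s)e^{-is^\top y}\chi_n(s,n^{-1/2}\tau)^n\,ds.\tag{3.4}$$
Taylor's formula gives $s_0>0$ such that, for fixed $\tau$ and large $n$,
$$|\chi_n(s,n^{-1/2}\tau)|^n\le C_\tau e^{-an|s|^2}\qquad(|s|\le s_0).$$

Fix a strictly positive $g_0$ of the above kind with $\hat g_0$ supported in $|s|\le s_0$. A rescaling of $\prod_l\{(\sin^2y_l+\sin^2\sqrt2y_l)/y_l^2\}$ will do. Taking $g=g_0$ and $\tau=0$ proves (i).

If $U$ is non-lattice, then $|\chi_n(s,n^{-1/2}\tau)|$ is eventually bounded away from one on each compact set of $s$ not containing zero. Put $y=0$ and rescale $s$ by $n^{-1/2}$. By dominated convergence, $n^{d/2}$ times (3.4) tends to
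$$(2\pi)^{-d/2}(\det V)^{-1/2}e^{-\tau^\top\Gamma\tau/2}\int g.$$
Apply this to $g(u)=g_0(u)e^{i\sigma^\top u}$ for every $\sigma$. By Lévy's continuity theorem, the normalised laws weighted by $g_0$ converge weakly. Since $g_0>0$, (ii) follows. □

### 3.5 Proofs of Theorems 2.1–2.3

**Proof of Theorem 2.1.** (i) Let $v<I(b)$, and choose a sum $Y$ as in (2.1) with $Ee^Y<e^{-v}$. Let $R$ be the Lipschitz constant on a compact neighbourhood of $b$ in $\Omega$, and put
$$Z=(1-\epsilon)\Big(Y+\delta R\sum_j\mu_j\Big).$$
By Hölder's inequality, $Ee^Z<e^{-v}$ if first $\epsilon$ and then $\delta$ is small.

If $|b'-b|<\delta$, the sum in (2.1) for $b'$ with weights $(1-\epsilon)\mu_j$ is at most $Z$. Hence $I(b')>v$, so $I$ is lower semicontinuous. Its level sets are compact by Proposition 3.1. Moreover, if any such $b'$ lies in $\mathcal M_n$, then $\bar Z\ge0$, and this has probability at most $e^{-nv}$.

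Outside the event in (B2), $\emptyset\ne\mathcal M_n\subseteq K_L$. Cover $A\cap K_L$ by finitely many of the balls just constructed, and let $L\to\infty$.

(ii) Let $b$ be the unique maximiser of $F_{Q_1}$, and take $L>\mathrm{KL}(Q_1)\ge I(b)$. Let $R$ be the Lipschitz constant on $K_L$, and choose $M$ with $P(\bar R>M)\le e^{-nL}$. By continuity, $F_{Q_1}(b)-F_{Q_1}\ge v$ on $K_L\setminus N$ for some $v>0$.

Given $0<\epsilon<1$, take a finite $\epsilon v/(2M)$-net $\{t_j\}$ of $K_L\setminus N$, and put $Y_j=h(X,b)-h(X,t_j)$. By (3.2) there is $y\ge0$ with $\Lambda^*(y)\le I(b)$. All coordinates of $(1-\epsilon)y+\epsilon Q_1[Y]$ are at least $\epsilon v$. Convexity and Cramér's theorem give
$$P\big(\min_j\bar Y_j>\epsilon v/2\big)\ge\exp[-n\{(1-\epsilon)I(b)+\epsilon\,\mathrm{KL}(Q_1)+o(1)\}].$$
The exponent is less than $L$, so we may discard $\{\bar R>M\}$ and the event in (B2). On what remains, $\emptyset\ne\mathcal M_n\subseteq N$. Let $\epsilon\to0$.

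(iii) For $b\ne\beta_0$, the function $\mu\mapsto-\log Ee^{\mu h(X,b)}$ has derivative $-F_P(b)>0$ at zero, so $I(b)>0$. Now use compactness of the level sets. □

**Proof of Theorem 2.2.** The first assertions are in Proposition 3.2. Take $K$, $L$ and $R$ from its proof. By (B2), replacing $\Omega$ by $K$ changes our probabilities by at most $e^{-nL}$, which is negligible because $L>I(b)$. Let $E^\pm$ be the two events in the theorem, with maxima taken over $K$.

*Step 1: change of measure.* Let $Q_n,\zeta_n,\lambda_n,b_j^{(n)}$ belong to $b^{(n)}$. Write $\mathbb P_n$ and $\mathbb E_n$ for sampling from $Q_n$. For $1\le j\le k$ put
$$D=n\nabla\bar H(b^{(n)}),\qquad W_j=n\{\bar H(b^{(n)}_j)-\bar H(b^{(n)})\},\qquad Z_j=n^{1/2}\nabla\bar H(b_j^{(n)}),$$
and let $q_j=\frac12Z_j^\top A_j^{-1}Z_j$. The variables $D,W,Z$ are centred under $\mathbb P_n$, and
$$P(E^\pm)=e^{-nI(b^{(n)})}\,\mathbb E_n[w;E^\pm],\qquad w=\exp(-\zeta_n^\top D+\lambda_n^\top W).\tag{3.5}$$

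On $E^+$ there is a stationary global maximiser within $C/n$ of $b^{(n)}$. Taylor's formula about that point gives
$$|D|\le C\bar R,\qquad \max_jW_j\le n\{\max_K\bar H-\bar H(b^{(n)})\}\le C\bar R/n.\tag{3.6}$$
Thus $w\le e^{C\bar R}$ on $E^+$. Since $Q_n[e^{tR}]$ is bounded, Jensen's inequality shows that $\mathbb E_ne^{2C\bar R}$ is bounded for large $n$. By the Cauchy–Schwarz inequality, an event of exponentially small $\mathbb P_n$-probability therefore contributes an exponentially small amount to the expectation in (3.5).

*Step 2: a good event.* Fix a small $\eta>0$. Choose closed balls $\mathcal B_j$ about $b_j$, $0\le j\le k$, so small that
$$Q\big[\sup_{\mathcal B_j}\|d_2(X,\cdot)-d_2(X,b_j)\|\big]<\tfrac12\eta\,\lambda_{\min}(A_j).$$
Take $M>Q[R]$, and take $\kappa>0$ small compared with the radii. Let $\mathcal G_n$ be the event that:

1. $\bar R\le M$;
2. $(1-\eta)A_j\le-\nabla^2\bar H\le(1+\eta)A_j$ on each $\mathcal B_j$;
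3. $|\nabla\bar H(b_j^{(n)})|\le\kappa$ for $0\le j\le k$;
4. $\bar H<\bar H(b^{(n)})$ on $K\setminus\bigcup_j\mathcal B_j$.

These conditions follow from bounds on finitely many sample means of variables dominated by $CR$. For the last one, use (R2), the first condition and a finite net of $K$. The relevant $Q_n$-means converge to the corresponding $Q$-means. Chernoff's inequality therefore gives $\mathbb P_n(\mathcal G_n^c)\le Ce^{-an}$.

*Step 3: comparing the peaks.* On $\mathcal G_n$, for small $\kappa$ and large $n$, $\bar H$ has a unique maximiser in each $\mathcal B_j$, and it is interior. Compare $\bar H$ with the two quadratics supplied by condition 2. Their maximisers lie in the ball by condition 3. For $j\ge1$ we obtain
$$W_j+\frac{q_j}{1+\eta}\le n\{\max_{\mathcal B_j}\bar H-\bar H(b^{(n)})\}\le W_j+\frac{q_j}{1-\eta}.\tag{3.7}$$

Write the maximiser in $\mathcal B_0$ as $b^{(n)}+u/n$. Then $D=\tilde Au$, where $(1-\eta)A_0\le\tilde A\le(1+\eta)A_0$. Hence
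$$|u-A_0^{-1}D|\le C\eta\min(|u|,|A_0^{-1}D|),$$
with $C$ depending only on $A_0$.

Let $\mathcal C^-\subset\mathcal C\subset\mathcal C^+$ be concentric cubes whose sides differ by a suitably large multiple of $\eta$, and set
$$H^\pm=\Big\{A_0^{-1}D\in\mathcal C^\pm,\quad W_j+\frac{q_j}{1\pm\eta}<\pm\eta\ \text{ for }1\le j\le k\Big\}.$$
By (3.6) and (3.7), for large $n$,
$$H^-\cap\mathcal G_n\subseteq E^-\subseteq E^+,\qquad E^+\cap\mathcal G_n\subseteq H^+ .$$
The weight $w$ is bounded on $H^\pm$. So, up to exponentially small terms, both expectations in (3.5) lie between $\mathbb E_n[w;H^-]$ and $\mathbb E_n[w;H^+]$.

*Step 4: evaluation.* Apply Proposition 3.3 with $\mathbf U_n=(D,W)$ and $\mathbf G_n=Z$. The non-lattice property passes from $P$ to the equivalent law $Q$.

Sum part (i) over unit cubes, using $\lambda_j>0$. This shows that the part of $H^\pm$ where $\min_jW_j<-r$ contributes at most $Ce^{-ar}n^{-(p+k)/2}$. On the remaining part, $(D,W,Z)$ lies in a bounded set whose boundary is null for the limit measure in part (ii). Let $n\to\infty$, then $r\to\infty$, and integrate out $W$. We obtain
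$$(2\pi n)^{(p+k)/2}(\det V)^{1/2}\,\mathbb E_n[w;H^\pm]\to\det A_0\int_{\mathcal C^\pm}e^{-\zeta^\top A_0u}du\;\;E\prod_{j=1}^k\frac{e^{\lambda_j\{\pm\eta-q_j/(1\pm\eta)\}}}{\lambda_j},$$
where on the right $Z\sim N(0,\Gamma)$.

Now let $\eta\to0$, and use $Ee^{-Z^\top BZ/2}=\det(\mathrm{Id}+\Gamma B)^{-1/2}$. This gives
$$P(E^\pm)\sim c(b)\,n^{-(p+k)/2}e^{-nI(b^{(n)})}\int_{\mathcal C}e^{-\zeta^\top A_0u}\,du .$$
Since $c$ and $\nabla I$ are continuous and $\nabla I(b)=A_0\zeta$, the integral of $f_n$ in the theorem has the same asymptotic form. □

**Proof of Theorem 2.3.** The set $\mathcal D_\gamma$ is compact. Take $N$ with compact closure consisting of regular points. The order is locally constant and $I$ is $C^1$. Hence $f_n$ changes by at most a bounded factor along segments of length $O(1/n)$ in $N$.

Let $m_n$ be the integral in (2.4). Its domain contains a ball of radius $a/n$ within $C/n$ of a dominating point, so $m_n\ge n^{-C}e^{-nJ(\gamma)}$. By Theorem 2.1(i), for any open neighbourhood $N_1\subseteq N$ of $\mathcal D_\gamma$, the set $S_\gamma\setminus N_1$ contributes $o(m_n)$ to both sides of (2.4).

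Fix $0<\epsilon<1$, and partition $\mathbb R^p$ into cubes of side $\epsilon/n$. There is an $N_1$, with closure in $N$, such that for large $n$ and every cube $\mathcal C_n$ meeting $N_1$,
$$\Big|P_n^\pm(\mathcal C_n)\Big/\int_{\mathcal C_n}f_n-1\Big|\le\epsilon.$$
Otherwise a sequence of exceptional cubes would converge to a point of $\mathcal D_\gamma$, contradicting Theorem 2.2.

Bound $P_n^+(S_\gamma)$ above by summing over those of these cubes that meet $S_\gamma$. Bound $P_n^-(S_\gamma)$ below by summing over those contained in $S_\gamma$. The cubes counted in only one sum lie within $p^{1/2}\epsilon/n$ of the sphere $|\beta-\beta_0|=\gamma$. Compare $f_n$ there, along rays, with its values at radii in $(\gamma,\gamma+1/n)$. This bounds its integral over those cubes by $C\epsilon m_n$, with $C$ independent of $\epsilon$. Letting $\epsilon\to0$ proves (2.4).

Parts (i) and (ii) follow from (2.4) by Laplace's method. In (i), the radial integration gives the factor $\{n|\nabla I(b)|\}^{-1}$, and the integration over the sphere gives $(2\pi/n)^{(p-1)/2}(\det\Delta)^{-1/2}$. □

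## 4. Applications

### 4.1 A maximum likelihood estimator

Let $X\sim N(m(\beta_0),\mathrm{Id})$ in $\mathbb R^2$, where $m(\beta)=(\beta,\beta^2)$, $\Omega=\mathbb R$ and $\beta_0=-1$. Let $h$ be the log-likelihood ratio. With $v=m(\beta)-m(\beta_0)$,
$$\bar H(\beta)=\{\bar X-m(\beta_0)\}^\top v-|v|^2/2,$$
and (B1)–(B3) follow from the Gaussian tail bound.

For $0<b<1+\sqrt{3/2}$ take
$$b_1=-b,\qquad \zeta=\frac{2b^2-1}{4b},\qquad \lambda_1=\frac{1+4b-2b^2}{8b^2}>0.$$
Then $Q$ is normal with mean $(0,b^2+\frac12)$, and $F_Q(\beta)=b^2\beta^2-\beta^4/2$ up to a constant. So $b$ is regular of order one and non-lattice, with $A_0=4b^2$, $\det V=16b^4$ and $\Gamma=0$. Therefore
$$I(b)=\tfrac12+\tfrac12\big(b^2-\tfrac12\big)^2,\qquad f_n(b)=\frac{4b^2}{\pi(1+4b-2b^2)}\,e^{-nI(b)}.$$

Tilting by the score alone gives the exponent
$$I_0(b)=\frac{(2b^3-b+1)^2}{2(1+4b^2)}.$$
Using difference quotients in (2.1) shows that $I\ge I_0$ everywhere. In particular $I(b)>4$ for $|b|\ge2$, which allows us to locate the dominating points.

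For $1<\gamma<1+2^{-1/2}$ the dominating point is $2^{-1/2}$, and Theorem 2.3(ii) gives
$$P(|\hat\beta-\beta_0|>\gamma)\sim(2\pi n)^{-1/2}e^{-n/2}.$$
This agrees with the exact identity $P(\hat\beta>0)=P(\bar X_1>0)=\Phi(-n^{1/2})$. By contrast, $I_0(2^{-1/2})=1/6$.

For $1+2^{-1/2}<\gamma<2$ the dominating point is $b=\gamma-1$, and Theorem 2.3(i) gives
$$P(|\hat\beta-\beta_0|>\gamma)\sim\frac{4b}{\pi(1+4b-2b^2)(2b^2-1)}\;n^{-1}e^{-nI(b)}.$$
The prefactor has order $n^{-1}$ in place of the familiar $n^{-1/2}$.

### 4.2 A penalised mode estimator with any number of rivals

On $\Omega=\mathbb R^2$ let $h(x,\beta)=e^{-|x-\beta|^2/2}-\epsilon|\beta|^2$, normalised at any reference point $\beta_0$. Conditions (B1) and (B2) hold for every $P$.

If $P$ has a density, every vector $U$ is non-lattice. Indeed, for $s\ne0$ the function $s^\top U$ is analytic in $x$. It is non-constant because $e^{x^\top b_0},\dots,e^{x^\top b_k}$, $x_1e^{x^\top b}$ and $x_2e^{x^\top b}$ are linearly independent. Its level sets are therefore null.

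Given $k\ge1$, let $Q$ be the equal mixture of the laws $N(v_j,\mathrm{Id})$, where $v_0,\dots,v_k$ are equally spaced on a circle about the origin. Up to a constant,
$$F_Q(\beta)=\frac1{2(k+1)}\sum_je^{-|\beta-v_j|^2/4}-\epsilon|\beta|^2 .$$
Take the radius large and then $\epsilon$ small. Then $F_Q$ has one non-degenerate peak $b_j$ near each $v_j$, and no global maximiser elsewhere. By symmetry the peaks have equal height.

Choose any $\zeta$ and any $\lambda_j>0$. The variable $T$ is bounded, so we may define $P$ by $dP\propto e^{-T}dQ$. Under this $P$, all points in a neighbourhood of $b_0$ are regular of order $k$ and non-lattice. Thus every order occurs already for $p=2$.

## 5. How restrictive is regularity?

In this section we assume, besides (B2):

**(C)** $\Omega$ is open and $h(x,\cdot)$ is $C^2$. On each compact set, the supremum of $|h|+|d_1|+\|d_2\|$ has exponential moments of all orders. The vector $U$ is non-lattice for every choice of distinct points.

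This holds in Subsection 4.2 whenever $P$ has a density.

Call $b$ *strongly attainable* if it is the unique maximiser of $F_{Q_1}$, with negative definite Hessian, for some $Q_1$ equivalent to $P$ with $\mathrm{KL}(Q_1)<\infty$. Let $\Pi$ be the Banach space of $C^2$ functions on $\Omega$ that are bounded together with their first two derivatives. For $\varpi\in\Pi$, the penalised contrast $h+\varpi$ again satisfies our assumptions, after subtraction of a constant.

**Theorem 5.1.** *Assume (B2) and (C). The set $\mathcal R$ of pairs $(\varpi,b)$ such that $b$ is regular for $h+\varpi$ is open in $\Pi\times\Omega$. If $b$ is strongly attainable for $h+\varpi$, then $(\varpi_i,b)\in\mathcal R$ for some sequence $\varpi_i\to\varpi$. For every $\varpi$ outside a meagre subset of $\Pi$, the strongly attainable points that are not regular form a nowhere dense subset of $\Omega$.*

To describe non-regular points we need more general tilts. Let
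$$\Omega_b=\{(\beta,e):\beta\in\Omega,\ |e|=1,\ \beta-b=|\beta-b|e\}.$$
For $f\in C^2(\Omega)$ define a continuous function on $\Omega_b$ by
$$f^b(\beta,e)=\frac{f(\beta)-f(b)-\nabla f(b)^\top(\beta-b)}{|\beta-b|^2}\quad(\beta\neq b),\qquad f^b(b,e)=\tfrac12e^\top\nabla^2f(b)e.$$
Given $\zeta\in\mathbb R^p$ and a finite, compactly supported measure $\nu$ on $\Omega_b$, put
$$T=\zeta^\top d_1(X,b)-\int h^b(X,t)\,\nu(dt),$$
and define $\psi$ and $Q$ as in (2.2). If $\nu$ has finitely many atoms, all with $\beta\neq b$, this is a tilt of the form (2.2) with a different $\zeta$. We call $(\zeta,\nu)$ *optimal* if $b$ maximises $F_Q$ and $F_Q^b=0$ on the support of $\nu$.

**Theorem 5.2.** *Assume (B2) and (C). Suppose that $h(x,\cdot)$ is $C^3$ on a ball about $b$, and that the supremum there of its third derivatives has an exponential moment. Let $(\zeta,\nu)$ be optimal at $b$, and let the support of $\nu$ contain $m$ points with $\beta\ne b$. Then, for every $r>0$,*
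$$P_n^+\big(\{|\beta-b|\le r/n\}\big)=O\big(n^{-(p+m)/2}e^{-nI(b)}\big).$$
*In particular, if there are infinitely many such points, the prefactor decays faster than every power of $n$.*

Both theorems rest on the following lemma.

**Lemma 5.3.** *An optimal pair exists at every strongly attainable point. For any optimal pair, $I(b)=-\log\psi=\mathrm{KL}(Q)$.*

**Proof.** For an optimal pair $Q[T]=0$, so $I(b)\le\mathrm{KL}(Q)=-\log\psi$. For the reverse inequality, approximate $\nu$ weakly by finitely supported measures whose atoms have $\beta\ne b$. Then approximate the gradient term by a difference quotient, as in Subsection 3.3, and use dominated convergence.

For existence, take $L>\mathrm{KL}(Q_1)$ and a compact neighbourhood $K$ of $b$ containing $K_L$. Let $K_b$ be the compact part of $\Omega_b$ lying over $K$. We maximise $\phi(\zeta,\nu)=-\log\psi$ over $\zeta$ and over measures $\nu$ on $K_b$. Note that $\phi(0,0)=0$, and that $\phi$ is continuous under weak convergence of $\nu$.

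We have $F_{Q_1}^b\le-a<0$ on $K_b$, so (3.1) gives
$$\phi\le\mathrm{KL}(Q_1)-a\,\nu(K_b).$$
Thus $\nu(K_b)$ is bounded on $\{\phi\ge0\}$, and on this set $T\ge\zeta^\top d_1(X,b)-CR$, where $R$ is the supremum in (C).

The score $d_1(X,b)$ has $Q_1$-mean zero and is not confined to a hyperplane. Since $Q_1$ is equivalent to $P$, we get $P(e^\top d_1(X,b)>0)>0$ for every unit vector $e$. By Fatou's lemma, $\zeta$ is also bounded on $\{\phi\ge0\}$. Hence a maximiser exists.

Now vary $\zeta$, add point masses to $\nu$, and rescale $\nu$. The resulting first-order conditions are
$$\nabla F_Q(b)=0,\qquad F_Q^b\le0\ \text{ on }K_b,\qquad \int F_Q^b\,d\nu=0.$$
So $b$ maximises $F_Q$ on $K$, and $F_Q^b$ vanishes on the support of $\nu$. Finally $\mathrm{KL}(Q)=\phi<L$, so $F_Q\le-L<F_Q(\beta_0)$ off $K$. □

**Proof of Theorem 5.1.** For a given configuration, a penalty changes $T$ by a constant and leaves $Q$ unchanged. It adds to (3.3) the terms $\nabla\varpi(b')$, $\varpi(b'_j)-\varpi(b')$ and $\nabla\varpi(b'_j)$. These terms and their derivatives in $z'$ are continuous in $(\varpi,b',z')$. The proof of Proposition 3.2, with $\varpi$ as a further parameter, shows that $\mathcal R$ is open.

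For the second claim we may take $\varpi=0$. Let $(\zeta,\nu)$, $Q$, $K$ and $L$ be as in the existence proof above, and write $F=F_Q$.

Choose finitely supported measures converging weakly to $\nu$, with atoms in the support of $\nu$. Choose $\delta_i\to0$ so that the $i$th measure has no atom with $0<|\beta-b|\le2\delta_i$. Move each atom $(b,e)$ to $(b+\delta_ie,e)$. The resulting measures $\nu_i$ still converge to $\nu$. The tilts $Q_i$ defined by $(\zeta,\nu_i)$ have the form (2.2), with positive multipliers. By dominated convergence, $F_{Q_i}\to F$ in $C^2$ on compact sets, and $\mathrm{KL}(Q_i)<L$ for large $i$.

Let $q$ be the quadratic Taylor polynomial of $F$ at $b$. Let $\chi$ be smooth with values in $[0,1]$, equal to one on the unit ball and to zero outside the ball of radius two. Put
$$F_i(\beta)=F(\beta)+\chi\{(\beta-b)/\delta_i\}\{q(\beta)-F(\beta)\}.$$
Taylor's theorem gives $F_i-F\to0$ in $\Pi$. Since both $F$ and $q$ are at most $F(b)$, we have $F_i\le F(b)$. Equality holds at $b$ and at every atom of $\nu_i$; for the moved atoms this is because $e^\top\nabla^2F(b)e=0$.

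Let $\rho_i$ be a positive multiple of $\prod_t(1-e^{-|\beta-t|^2})$, where $t$ runs over $b$ and these atoms, scaled to have norm $1/i$ in $\Pi$. Let $\omega$ be a smooth cut-off with values in $[0,1]$, compactly supported in $\Omega$ and equal to one near $K$. Define
$$\varpi_i=\omega(F-F_{Q_i})+(F_i-F)-\rho_i .$$
Then $\varpi_i\to0$ in $\Pi$.

Near $K$ we have $F_{Q_i}+\varpi_i=F_i-\rho_i$. This function is maximised exactly at $b$ and the atoms, with negative definite Hessians. Off $K$, Proposition 3.1 gives
$$F_{Q_i}+\varpi_i\le\omega F+(1-\omega)F_{Q_i}\le-L<F(b).$$
So (R2) holds for $h+\varpi_i$. Conditions (R1) and (R3) follow from (C).

The strongly attainable pairs outside $\mathcal R$ thus lie in the boundary of the open set $\mathcal R$, which is nowhere dense. The Kuratowski–Ulam theorem (Oxtoby (1980), Theorem 15.1) states that a nowhere dense subset of a product, whose second factor has a countable base, has nowhere dense sections except over a meagre set. This gives the last claim. □

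**Proof of Theorem 5.2.** Let $R$ bound $h$ and its first two derivatives on a compact set containing a ball about $b$ and the projection of the support of $\nu$. Let it also bound the third derivatives on that ball. Put $D=n\nabla\bar H(b)$.

On the event in question there is a global maximiser $\hat\beta$ with $|\hat\beta-b|\le r/n$. We claim that then, for large $n$,
$$|D|\le C\bar R,\qquad n\bar H^b\le C\bar R\quad\text{on the support of }\nu.\tag{5.1}$$
The first bound, and the second for $\beta$ bounded away from $b$, follow as in (3.6). For $\beta$ near $b$, write
$$\bar H^b(\beta,e)=\int_0^1(1-s)\,e^\top\nabla^2\bar H\{b+s(\beta-b)\}\,e\,ds.$$
Translating the segment by $\hat\beta-b$ changes this integral by at most $C\bar R/n$. The translated integral is non-positive, because $\hat\beta$ is a global maximiser. This proves (5.1).

Take disjoint neighbourhoods $O_j$ of the $m$ support points $t_j$, and put $Y_j=\int_{O_j}h^b(X,t)\,\nu(dt)$. By optimality, $Q[Y_j]=0$. As $O_j$ shrinks, $Y_j/\nu(O_j)\to h^b(X,t_j)$ in $L^2(Q)$. By (C), we may therefore arrange that $(d_1(X,b),Y_1,\dots,Y_m)$ has a non-singular covariance matrix under $Q$.

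Put $W_j=n\bar Y_j$. By (5.1), on our event $W_j\le C\bar R$, and the change-of-measure weight satisfies
$$e^{-n\bar T}\le\exp\Big(C\bar R+\sum_jW_j\Big).$$
For large $M$, the event $\{\bar R>M\}$ contributes an exponentially small amount, as in Step 1 of the proof of Theorem 2.2. On $\{\bar R\le M\}$, sum Proposition 3.3(i) for $(D,W)$ over unit cubes to obtain $O(n^{-(p+m)/2})$. Multiplying by $\psi^n=e^{-nI(b)}$ completes the proof. □

*Remark 5.1.* Infinitely many rivals do occur. In Subsection 4.2, replace the points $v_j$ by the uniform distribution on the circle. For a large radius and small $\epsilon$, the rotation-invariant function $F_Q$ is not maximised at the origin, so its maximisers include a circle. Take $b$ on that circle, let $\nu$ be arc length on a closed arc avoiding $b$, and set $dP\propto e^{-T}dQ$ with $\zeta=0$. Then $(0,\nu)$ is optimal, and Theorem 5.2 rules out any power-law prefactor. So the regularity hypothesis in Theorem 2.2 cannot simply be deleted.

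## 6. The tilting argument

Field's approximation tilts by the score alone. Its exponent is
$$I_0(b)=\sup_\zeta\big\{-\log Ee^{\zeta^\top d_1(X,b)}\big\}.$$

**Proposition 6.1.** *At a regular point of order $k$, $I_0(b)=I(b)$ if $k=0$, and $I_0(b)<I(b)$ if $k\ge1$.*

**Proof.** The score has $Q$-mean zero and non-singular covariance. The Fatou argument of Lemma 5.3 therefore shows that the supremum is attained, at $\zeta^*$ say. Let $Q^*$ be the corresponding tilt. Since $Q[d_1(X,b)]=0$,
$$I(b)=\mathrm{KL}(Q)=\mathrm{KL}(Q\,\|\,Q^*)+I_0(b).$$
If $k=0$, then also $I(b)=-\log\psi\le I_0(b)$, so equality holds. If $k\ge1$, then $Q=Q^*$ would make a non-zero linear combination of the coordinates of $U$ constant, contrary to (R3). □

For $k=0$, formula (2.3) reduces to
$$(n/2\pi)^{p/2}\,\psi^n\,\det A_0\,(\det V)^{-1/2},$$
which is the leading term in Section 6 of Jensen and Wood (1998). Theorem 2.2 thus validates that approximation at every non-lattice regular point of order zero, however far it lies from $\beta_0$. At non-lattice regular points of positive order it is too large by a factor $\exp[n\{I(b)-I_0(b)\}+O(\log n)]$, and (2.3) takes its place.

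Three limitations remain. Our relative error is $o(1)$, with no rate. We give no asymptotic equivalent at non-regular points, such as those where a multiplier vanishes. Finally, Theorem 5.1 does not assert that the dominating points for a prescribed $\gamma$ are regular.
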